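\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\avar}{\mathrm{AV@R}}
\newcommand{\dif}{\,\mathrm{d}}
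\newcommand{\eps}{\varepsilon}

\title{Eliciting Risk Aversion from a Single Demonstration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client ranks random losses by applying an unknown spectral risk measure, or a more general probability weighting, to an unknown cost function. We construct one multiple-choice question, with a compact set of options, whose answer determines both functions exactly. The same question works for every $C^2$ cost with positive derivative and every positive spectrum, and more generally under a one-sided regularity condition. It follows that rank-dependent utility admits a strictly proper scoring rule, even though paying for a randomly drawn question is not incentive compatible in this model. No question works for all continuously differentiable costs and weightings, and any question that works for our class must offer singular continuous lotteries. If the answer is only $\delta$-optimal and the derivatives are positive and $s$-H\"older, the minimax error is of order $\delta^{s/(2s+1)}$, and an explicit finite question attains it. These results answer a question of Cheng, Coache and Jaimungal.

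\medskip
\noindent\textsc{Keywords:} robo-advising, inverse reinforcement learning, spectral risk measures, rank-dependent utility, incentive compatibility, proper scoring rules
\end{abstract}

\section{Introduction}\label{sec:Intro}

An automated advisor must measure a client's attitude to risk before acting on it. Cheng, Coache and Jaimungal \cite{CCJ} treat this measurement as a problem of inverse reinforcement learning (IRL). Their client is described by a cost function and a spectral risk measure (SRM), and they prove that a sequence of binary choices identifies both. They also prove that one multiple-choice question separates finitely many candidate SRMs when the cost is known to be linear. They ask whether a single demonstration can suffice in other settings \cite[Section~8.1]{CCJ}.

This question matters for a reason beyond economy. Once answers have monetary consequences, each way of completing a questionnaire produces a distribution of final losses, and a client who understands the rules picks the distribution he likes best. The questionnaire has become one multiple-choice question. Under expected utility, paying for one randomly drawn item makes truthful answers optimal. Holt \cite{Holt} and Karni and Safra \cite{KS} showed that such devices fail without the independence axiom. The model of \cite{CCJ} is a case of rank-dependent utility \cite{Quiggin}, which violates that axiom. The standard payment rules are incentive compatible when only outcomes are transformed, or when only probabilities are transformed, but not when both are \cite{CSS,Li}. To ask whether one demonstration suffices is thus to ask whether rank-dependent preferences can be measured with strict incentives from a fully informed client.

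There is good reason to expect a negative answer. Let $C$ be the cost, let $\sigma$ be the spectrum, and let $Q$ be the quantile function of the chosen loss. First-order conditions at $Q$ involve only the product
\begin{equation}\label{eq:Product}
\sigma(\alpha)\,C'(Q(\alpha)),\qquad \alpha\in(0,1),
\end{equation}
so a more convex cost can be offset by a less pessimistic spectrum. This trade even preserves global optimality, whatever the other options are.

We show that the answer is nevertheless positive. The idea is that \eqref{eq:Product} can determine both of its factors when $Q$ is singular, because the two factors then vary on essentially disjoint sets. Our results are as follows.
\begin{itemize}
\item Exact identifiability: Theorem~\ref{thm:Main} gives one question that identifies the cost and the weighting over a class that is non-parametric in both. The class contains every SRM with positive spectrum, with no continuity or boundedness assumption, and it contains smooth inverse-S weightings. Corollary~\ref{cor:Proper} turns the question into a strictly proper scoring rule.
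\item Finitely many candidates: Theorem~\ref{thm:Finite} separates any $L$ risk aversions with $L$ finitely supported options. It needs no smoothness and allows the spectra to vanish. This removes the known-cost hypothesis from \cite[Proposition~8.1]{CCJ}.
\item Limits: Theorem~\ref{thm:Limits} shows that the exact result fails for the class of all $C^1$ risk aversions, for the class of all convex costs and SRMs, and for vanishing spectra. It also shows that singular lotteries are unavoidable.
\item Sharp rates: Theorem~\ref{thm:Rate} determines the minimax error for a client who optimizes only up to $\delta$. For Lipschitz marginal costs and spectra it is of order $\delta^{1/3}$, whereas $\delta^{1/2}$ is attainable if the cost is known.
\end{itemize}

Section~\ref{sec:Pre} sets up the model and Section~\ref{sec:Aux} introduces the quantities used throughout. Section~\ref{sec:Iden} states the identifiability results, Section~\ref{sec:Limits} their limits, and Section~\ref{sec:Rate} the rate. Sections~\ref{sec:Future} and~\ref{sec:Conclusion} list open problems and conclude. Earlier work is reviewed in Appendix~\ref{sec:Related}, and the longer proofs are in Appendix~\ref{sec:Proofs}.

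\section{Preliminaries}\label{sec:Pre}

\paragraph{Main goal.} The learner offers one set of lotteries, observes the client's choice, and must deduce the client's risk aversion. The set is fixed in advance and is the same for all clients.

\paragraph{Notations.} Losses lie in $[0,1]$. We identify a lottery with its quantile function $Q:(0,1)\to[0,1]$ and write $F_Q$ for its distribution function. The set of increasing homeomorphisms of $[0,1]$, with the uniform norm, is denoted by $\bH$. A lottery belongs to $\bH$ exactly when it is atomless and has full support. For an increasing function $f$ and an interval $I$, we write $f[I]$ for the increment of $f$ over $I$. A prime always denotes a derivative.

\paragraph{Risk aversion modeling.} A \emph{risk aversion} is a pair $\theta=(C,H)$. The cost $C$ belongs to $\bH$. The weighting $H$ is a continuous distribution function on $[0,1]$ that vanishes on $[0,\alpha_H]$ and is strictly increasing on $[\alpha_H,1]$, for some $\alpha_H\in[0,1)$. The client minimizes
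\begin{equation}\label{eq:V}
V_\theta(Q):=\int_0^1 C(Q(\alpha))\dif H(\alpha)=\int_0^1\big(1-H(F_Q(x))\big)\dif C(x)=m_\theta(E_Q),
\end{equation}
where $m_\theta:=\mathrm{d}H\otimes\mathrm{d}C$ and $E_Q:=\{(\alpha,x):x<Q(\alpha)\}$. The three expressions agree by Fubini's theorem.

This is rank-dependent utility written for losses. When $H$ is convex, $V_\theta$ is the SRM with spectrum $\sigma=H'$ \cite{Acerbi} applied to the cost, as in \cite{CCJ}. The choice $H=\id$ gives expected cost, and $H_\kappa(\alpha):=(\alpha-1+\kappa)_+/\kappa$ gives the average value at risk $\avar_\kappa$.

\paragraph{Single demonstration.} A \emph{question} is a nonempty set $G$ of lotteries, called options. We say that $G$ \emph{reveals} a class $\Theta$ of risk aversions if every $\theta\in\Theta$ has an optimal option in $G$ and no option is optimal for two different members of $\Theta$. Ties may be broken in any way.

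\begin{remark}\label{rem:Mechanisms}
Consider a paid questionnaire, adaptive or not, whose rules the client knows and whose chance moves are resolved after the last answer. If the client evaluates his final loss by \eqref{eq:V}, the questionnaire is equivalent to the question consisting of the lotteries he can obtain. Our negative results therefore apply to every such questionnaire.
\end{remark}

\section{Auxiliary quantities}\label{sec:Aux}

\subsection{Distance and optimality gap}
We use the distance
\[
d(\theta,\tilde\theta):=\|C-\tilde C\|_\infty+\|H-\tilde H\|_\infty ,
\]
whose second term is the distance between SRMs used in \cite{CCJ}. By \eqref{eq:V}, $|V_\theta-V_{\tilde\theta}|\le d(\theta,\tilde\theta)$. In particular, $V_\theta(Q)$ is jointly continuous in $\theta$ and $Q\in\bH$. The \emph{optimality gap} of $Q\in G$ is
\[
\Phi(Q,G,\theta):=V_\theta(Q)-\inf_{\bar Q\in G}V_\theta(\bar Q),
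\]
and $Q$ is \emph{$\delta$-optimal} if its gap is at most $\delta$. The next lemma describes two ways to change the client without changing the answer.

\begin{lemma}\label{lem:Confound}
Let $G$ be a question and let $Q\in G$.
\begin{itemize}
\item[(a)] If $\tilde C\ge C$, $\tilde H\le H$ and $V_{\tilde\theta}(Q)=V_\theta(Q)$, then $\Phi(Q,G,\tilde\theta)\le\Phi(Q,G,\theta)$.
\item[(b)] If $Z\,m_{\tilde\theta}=\rho\,m_\theta$ for a constant $Z>0$ and a function $\rho$, then
\[
Z\,\Phi(Q,G,\tilde\theta)\le\Phi(Q,G,\theta)+\int_{E_Q}(\rho-1)_+\dif m_\theta+\int_{E_Q^{\mathsf c}}(1-\rho)_+\dif m_\theta .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In (a), we have $V_{\tilde\theta}\ge V_\theta$ by \eqref{eq:V}, with equality at $Q$. In (b), for each $\bar Q\in G$,
\[
Z\big(V_{\tilde\theta}(Q)-V_{\tilde\theta}(\bar Q)\big)=V_\theta(Q)-V_\theta(\bar Q)+\int_{E_Q\setminus E_{\bar Q}}(\rho-1)\dif m_\theta+\int_{E_{\bar Q}\setminus E_Q}(1-\rho)\dif m_\theta .
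\]
Bound the integrands by their positive parts and take the supremum over $\bar Q$.
\end{proof}

\subsection{Regular risk aversions}
Fix a \emph{modulus} $\omega$, meaning a continuous, concave, nondecreasing function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. For a compact interval $I$ and $K\ge1$, let $\cR^\pm_K(I)$ be the set of Lipschitz functions $f:I\to\bR$ such that, for all $s<t$ outside some null set,
\begin{equation}\label{eq:Regular}
K^{-1}\le f'(s)\le K,\qquad \pm\big(f'(s)-f'(t)\big)\le K\omega(t-s).
\end{equation}
In $\cR^+_K$ the modulus restricts only the decreases of $f'$, and in $\cR^-_K$ it restricts only the increases. These are forms of semiconvexity and semiconcavity \cite{CS}.

\begin{definition}
A pair $(C,H)$ is \emph{$K$-regular on $I$} if $C\in\cR^-_K(I)$ and $H\in\cR^+_K(I)$. The class $\Theta_\omega$ consists of the risk aversions that, on each compact interval $I\subset(0,1)$, are $K$-regular for some $K$. The constant may depend on $I$ and on the client.
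\end{definition}

\begin{remark}
For every $\omega$, the class $\Theta_\omega$ contains $(C,H)$ whenever both of the following hold:
\begin{itemize}
\item $C$ is $C^2$ on $(0,1)$ with positive derivative, or $C$ is concave;
\item $H$ is $C^2$ on $(0,1)$ with positive derivative, or $H$ is convex and strictly increasing.
\end{itemize}
This covers power and exponential costs, Prelec weightings, and all SRMs whose spectrum is positive on $(0,1)$, such as mean--$\avar$ mixtures. If $\omega(t)=2/(2+\ln(1/t))$ on $(0,1]$ and $\omega=1$ thereafter, the class also contains all pairs with positive, locally H\"older derivatives of any exponent.
\end{remark}

\section{Identifiability}\label{sec:Iden}

Our main theorem is proved in Section~\ref{pf:Main}.

\begin{theorem}\label{thm:Main}
For every modulus $\omega$, there is a compact question $G_\omega\subset\bH$ that reveals $\Theta_\omega$.
\end{theorem}

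\begin{corollary}\label{cor:Proper}
Fix a modulus $\omega$.
\begin{itemize}
\item[(a)] There are lotteries $(Q_\theta)_{\theta\in\Theta_\omega}$ with $V_\theta(Q_\theta)<V_\theta(Q_{\tilde\theta})$ for all distinct $\theta,\tilde\theta\in\Theta_\omega$.
\item[(b)] For every compact $\Theta\subset\Theta_\omega$ and $\eps>0$, there are a finite question and $\delta>0$ such that any two members of $\Theta$ with a common $\delta$-optimal option are at distance less than $\eps$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), let $Q_\theta$ be optimal for $\theta$ in $G_\omega$. If (b) failed for a finite $1/k$-net of $G_\omega$ and $\delta=1/k$, for every $k$, then a subsequential limit would give an option of $G_\omega$ that is optimal for two members of $\Theta$ at distance at least $\eps$.
\end{proof}

Part (a) is a strictly proper scoring rule. The client reports a cost and a weighting, receives the lottery attached to the report, and has the truth as his only optimal report.

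The options of $G_\omega$ are built from staircases. Along a nearly horizontal tread the loss hardly varies, so the cost is nearly affine, and the shape the client prefers for that tread discloses $H$. Along a nearly vertical riser the rank hardly varies, and the preferred shape discloses $C$. Both deductions fail if $C$ or $H$ has a kink at a corner, and the learner does not know where the kinks are. We therefore let the client place each corner anywhere in a small disc. An optimally placed corner never sits at a kink.

The following proposition records what one staircase achieves. It is stated on the real line, with one step per integer. Suppose that increasing homeomorphisms $\Gamma_\xi$ of $\bR$, satisfying $|\Gamma_\xi(t)-t|\le1$, are indexed by sequences $\xi\in\bA^\bZ$ of labels. For a regular pair $(C,H)$ on $[-5,5]$, call $\xi$ \emph{$\delta$-stable} if
\begin{equation}\label{eq:Stable}
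\int_{-4}^4\big(C(\Gamma_\zeta(t))-C(\Gamma_\xi(t))\big)\dif H(t)\ge-\delta
\end{equation}
whenever $\zeta\in\bA^\bZ$ differs from $\xi$ in a single coordinate $i$ with $|i|\le2$. Put
\[
r(f):=\ln\frac{f(1)-f(0)}{f(0)-f(-1)} .
\]

\begin{proposition}\label{prop:Local}
For all $K\ge1$ and $\eps>0$, there are a finite set $\bA$, a number $\delta>0$, and smooth increasing diffeomorphisms $(\Gamma_\xi)_{\xi\in\bA^\bZ}$ of $\bR$ with the following properties.
\begin{itemize}
\item[(a)] $|\Gamma_\xi(t)-t|\le1$, and $\Gamma_\xi'$, $1/\Gamma_\xi'$ and $\Gamma_\xi''$ are bounded uniformly in $\xi$ and $t$.
\item[(b)] $\Gamma_\xi(t)$ depends only on the labels $\xi_i$ with $|i-t|\le2$. Moreover, $\Gamma_\xi(j+t)=j+\Gamma_{(\xi_{i+j})_i}(t)$ for $j\in\bZ$.
\item[(c)] If $\xi$ is $\delta$-stable for two pairs $(C,H)$ and $(\tilde C,\tilde H)$ that are $K$-regular on $[-5,5]$, then
\begin{equation}\label{eq:Ratio}
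|r(C)-r(\tilde C)|+|r(H)-r(\tilde H)|<\eps .
\end{equation}
\end{itemize}
\end{proposition}

The proof is in Section~\ref{pf:Local}. Up to a change of coordinates, an option of $G_\omega$ is an infinite composition of such staircases at rapidly decreasing scales. The client thus answers countably many finite questions, and the answers are compiled into one lottery.

For finitely many candidates, regularity and positivity can both be dropped. The proof of the next theorem is in Section~\ref{pf:Finite}.

\begin{theorem}\label{thm:Finite}
Let $\theta_1,\dots,\theta_L$ be any distinct risk aversions. There are lotteries $Q_1,\dots,Q_L$ on a common finite subset of $[0,1]$ such that $V_{\theta_\ell}(Q_\ell)<V_{\theta_\ell}(Q_k)$ whenever $k\ne\ell$.
\end{theorem}

\begin{remark}
The state space must be allowed to grow with $L$. Take a linear cost, the weighting $H(\alpha)=\alpha^2$, and $L-1$ further convex weightings obtained by subtracting small smooth bumps with disjoint supports. On fewer than $L$ states, $F_Q$ takes at most $L-2$ values in $(0,1)$, so it misses one of the bumps. By Lemma~\ref{lem:Confound}(a), an option that is optimal for $H$ is optimal for a second candidate. In particular, in the situation of Remark~\ref{rem:Mechanisms}, no payment rule that delivers one of three fixed losses can make the three-state questionnaire of \cite{CCJ} identify the SRM, however many items it has.
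\end{remark}

\section{Limits of identifiability}\label{sec:Limits}

The next theorem, proved in Section~\ref{pf:Limits}, explains both the hypotheses of Theorem~\ref{thm:Main} and the form of its options.

\begin{theorem}\label{thm:Limits}
Let $G$ be any question, and let $Q\in G$ be optimal for $\theta=(C,H)$.
\begin{itemize}
\item[(a)] If $C'$ and $H'$ are positive and continuous on $[0,1]$, then $Q$ is optimal for other risk aversions with this property, arbitrarily close to $\theta$ in the $C^1$ norm.
\item[(b)] Suppose that $C'$ and $H'$ are positive and Lipschitz on $[0,1]$, and that $Q$ is optimal for no other risk aversion with this property. Then the law of the loss is atomless, has full support, and is singular with respect to Lebesgue measure.
\item[(c)] If $C$ and $H$ are convex and $H'$ is bounded away from $0$ and $\infty$, then $Q$ is optimal for $(\tilde C,\id)$ with some convex $\tilde C$.
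\item[(d)] If $\theta=(\id,H_\kappa)$ with $\kappa\in(0,1)$, then $Q$ is optimal either for $(\id,\id)$, or for $(\tilde C,H_\kappa)$ with some smooth $\tilde C\ne\id$ having positive derivative.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:Main} and part (a) locate the threshold of smoothness. Any modulus of continuity for the derivatives is enough if it is fixed in advance, however weak it is, while continuity alone is not. By part (c), if convex costs may be arbitrarily rough, one choice cannot distinguish such an SRM from the expectation. By part (d), positivity of the spectrum cannot be dropped.

\section{Convergence rate with design}\label{sec:Rate}

We now let the client choose any $\delta$-optimal option. Fix $s\in(0,1]$ and $\lambda>0$. Let $\cD$ be the set of positive probability densities $f$ on $[0,1]$ satisfying
\[
|\ln f(x)-\ln f(y)|\le\lambda|x-y|^s,
\]
and let $\Theta_{s,\lambda}$ be the class of risk aversions with $C',H'\in\cD$. The minimax error is
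\[
\fR(\delta):=\inf_{G,\,\hat\theta}\ \sup\big\{d(\hat\theta(Q),\theta):\ \theta\in\Theta_{s,\lambda},\ Q\in G,\ \Phi(Q,G,\theta)\le\delta\big\},
\]
where the infimum is over all questions $G$ and all estimators $\hat\theta$ defined on $G$. In this section and its proofs, the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$ and $\lambda$.

\begin{theorem}\label{thm:Rate}
As $\delta\to0$, we have $\fR(\delta)\asymp\delta^{s/(2s+1)}$. The upper bound is attained with finitely many options on a finite state space. For $s=1$, the lower bound holds even if $C$ and $H$ are known to be convex.
\end{theorem}

The optimal design uses a smoothed quadratic scoring rule.

\begin{lemma}\label{lem:Quadratic}
There are a norm $\|\cdot\|_*\lesssim\|\cdot\|_2$ on $L^2[0,1]$, a constant $c_*>0$, and continuous nondecreasing maps $\varphi_f:[0,1]\to[0,1]$, $f\in\cD$, such that for all $f,g\in\cD$,
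\begin{gather}
\int_0^1(\varphi_f-\varphi_g)\,g\dif t=c_*\|f-g\|_*^2,\label{eq:Quad1}\\
\|\varphi_f-\varphi_g\|_2+\sup_{x\in[0,1]}\Big|\int_0^x(f-g)\dif t\Big|\lesssim\|f-g\|_* .\label{eq:Quad2}
\end{gather}
\end{lemma}

Let $\eta:=\delta^{1/(2s+1)}$ and fix a finite $\eta^s$-net of $\cD$ in the norm $\|\cdot\|_*$. The question is the following.
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
Choose $f$ and $g$ from the net. You then receive the lottery $Q_{f,g}$:
\begin{itemize}
\item with probability $1-\eta$ you lose $\eta\,\varphi_f(U)$, where $U$ is uniform on $[0,1]$;
\item with probability $\eta$ you lose $\eta+(1-\eta)Y$, where $Y\in[0,1]$ and $\mathbb P(Y>y)=\varphi_g(1-y)$ for $0\le y<1$.
\end{itemize}
\end{minipage}}
\end{center}
The learner's estimates are $\hat H(\alpha)=\int_0^\alpha f$ and $\hat C(x)=\int_{1-x}^1g$. Thus a likely small loss measures the weighting, and an unlikely large loss measures the cost. The bias is of order $\eta^s$, and the weakness of the incentives contributes $\sqrt{\delta/\eta}$. The lower bound says that no other design improves on this balance. The lemma and the theorem are proved in Sections~\ref{pf:Quadratic} and~\ref{pf:Rate}.

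\begin{remark}
If $C$ is known, the options $C^{-1}\circ\varphi_f$, $f\in\cD$, give error $O(\sqrt\delta)$ by Lemma~\ref{lem:Quadratic}, for every $s$. The smaller exponent in Theorem~\ref{thm:Rate} is the price of separating the cost from the weighting. It tends to $0$ with $s$, in agreement with Theorem~\ref{thm:Limits}(a).
\end{remark}

\section{Discussion on potential future works}\label{sec:Future}

\paragraph{One question for all accuracies.} The scales in $G_\omega$ are chosen by compactness, and we give no bound on the strength of its incentives. The question of Section~\ref{sec:Rate} has optimal incentives but depends on $\delta$. We do not know the best rate attainable by a question that does not depend on $\delta$.

\paragraph{Non-expert clients.} Our questions have many options, and the tolerance $\delta$ is our only model of the difficulty of comparing them. The two-branch design needs only two separate reports, so it could be tested in the laboratory. We have not done so.

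\paragraph{Chance moves between answers.} If uncertainty is resolved during the questionnaire and the client cannot commit to a plan, Remark~\ref{rem:Mechanisms} no longer applies. It would be interesting to know whether the dynamic mechanisms of \cite{RMS} can improve the rate in Theorem~\ref{thm:Rate}.

\section{Concluding Remarks}\label{sec:Conclusion}

One optimal choice can determine both an unknown cost function and an unknown spectral risk measure. Rank-dependent preferences can therefore be elicited with strict incentives, without assuming that the client treats questions in isolation. Exact recovery needs regularity beyond $C^1$ and needs singular lotteries. Approximate recovery needs only a finite question with two branches, and that question is rate optimal.

\appendix

\section{Related works}\label{sec:Related}

In IRL, behavior in one environment usually leaves the objective partly unidentified, and the usual remedy is to observe several environments \cite{Amin,Cao,LM}. The questionnaires of \cite{CCJ} follow this route. So does the work of Liu, Liu and Wei \cite{LLW}, which allows noisy answers and a finite set of candidate distortions. The closest result to ours is \cite[Proposition~8.1]{CCJ}, which treats a single demonstration with finitely many SRMs and a known linear cost.

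In decision theory, the trade-off method \cite{WD,Abdellaoui} measures utility and weighting non-parametrically from truthful answers to many questions. Paying for one random question makes such answers optimal under a monotonicity assumption on compound lotteries \cite{ACH18}. What can be elicited under assumptions of that kind is characterized in \cite{ACH21,Kumar}. A rank-dependent client who reduces compound lotteries need not satisfy them, and this is the difficulty raised in \cite{Holt,KS}. Our theorem does not conflict with the impossibility result of \cite{KS}, which concerns a particular class of experiments. Cox, Sadiraj and Schmidt \cite{CSS} compare payment rules and give one that is incentive compatible for linear utility. Li's mechanism \cite{Li} applies to general preferences. It carries the preferred option from task to task and pays the survivor, so a client who knows all the tasks in advance faces a single question in our sense.

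Eliciting a whole preference from one choice in a large set is the idea behind proper scoring rules \cite{Savage,GR}, and it also appears in the general framework of \cite{CEL}. Reports of rank-dependent agents under scoring rules for beliefs are studied in \cite{Offerman,Carvalho}. Echenique and Prasad \cite{EP} obtain strict incentives for strictly convex preferences on Euclidean space under a condition they call hyperplane uniqueness. In our setting, by \eqref{eq:Product}, infinitely many smooth risk aversions share a tangent hyperplane at any smooth lottery. To our knowledge, no earlier mechanism elicits both components of rank-dependent utility non-parametrically with strict incentives under reduction.

Several ingredients of our proofs are classical. Lemma~\ref{lem:Confound} is a quantitative form of Maskin's monotonic transformations \cite{Maskin}. The product \eqref{eq:Product} is the derivative of Machina's local utility \cite{Machina82}, and Theorem~\ref{thm:Limits}(c) is essentially the known representation of these preferences as envelopes of expected utilities \cite{Machina84,Sarver}. Lemmas~\ref{lem:Quadratic} and~\ref{lem:Sphere} adapt the quadratic and spherical scoring rules. Small stakes have long been used to linearize utility; see \cite{KW}. That optimal choices avoid kinks of one sign is familiar from \cite{CS,Clausen}. Rapidly converging compositions of diffeomorphisms are a standard device in dynamics \cite{AK}. The induction in Theorem~\ref{thm:Finite} follows the splitting scheme of \cite{CCJ}, and its conclusion parallels the separation lemma for expected utility used in virtual implementation \cite{AS}.

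\section{Proofs}\label{sec:Proofs}

\subsection{Three technical lemmas}

\begin{lemma}\label{lem:Reg}
Fix a sign, a compact interval $I$, and $K\ge1$.
\begin{itemize}
\item[(a)] Every $f\in\cR_K^\pm(I)$ has one-sided derivatives $f'_-,f'_+\in[K^{-1},K]$ at each interior point, and $\pm(f'_+-f'_-)\ge0$.
\item[(b)] The members of $\cR^\pm_K(I)$ that vanish at a given point form a compact set in the uniform norm.
\item[(c)] Let $f_k\to f$ uniformly in $\cR^\pm_K(I)$, and let $f$ be differentiable at an interior point $a$. If both endpoints of the intervals $I_k$ tend to $a$, then $\|f_k'-f'(a)\|_{L^\infty(I_k)}\to0$.
\item[(d)] Let $P:J\to I$ be smooth and increasing, with $P',1/P',|P''|\le L$. Then $f\circ P\in\cR^\pm_{2KL^2}(J)$ for every $f\in\cR^\pm_K(I)$.
\end{itemize}
\end{lemma}
\begin{proof}
We treat $\cR^+_K$. The other case follows by considering $t\mapsto-f(-t)$. Limits of $f'$ are taken outside the null set in \eqref{eq:Regular}.

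\textbf{(a)} Start from $f'(s)\le f'(t)+K\omega(t-s)$. To the left of an interior point $a$, let $t\uparrow a$ and then $s\uparrow a$. To the right, let $s\downarrow a$ and then $t\downarrow a$. On each side this gives $\limsup f'\le\liminf f'$. So $f'$ has one-sided limits, and these are the one-sided derivatives. Taking $s<a<t$ orders them.

\textbf{(b)} By the Arzel\`a--Ascoli theorem it suffices to prove closedness. The difference quotients $(f(\cdot+h)-f)/h$ satisfy the inequalities that \eqref{eq:Regular} imposes on $f'$. These inequalities pass to uniform limits, and we then let $h\downarrow0$.

\textbf{(c)} For small $h>0$ and almost every $t$ near $a$, averaging \eqref{eq:Regular} gives
\[
\frac{f_k(t)-f_k(t-h)}h-K\omega(h)\le f_k'(t)\le\frac{f_k(t+h)-f_k(t)}h+K\omega(h).
\]
Let $k\to\infty$ with $t\in I_k$, and then let $h\downarrow0$.

\textbf{(d)} We have $L\ge1$, and $(f\circ P)'$ lies between $1/(KL)$ and $KL$. For $s<t$ outside a null set,
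\[
(f\circ P)'(s)-(f\circ P)'(t)\le KL\,\omega(L(t-s))+KL\min\{1,t-s\}.
\]
Concavity and monotonicity give $\omega(Lu)\le L\omega(u)$ and $\min\{1,u\}\le\omega(u)$.
\end{proof}

The second lemma shows that the client steers a corner away from his own kinks.

\begin{lemma}\label{lem:Corner}
Let $(C,H)$ be $K$-regular on an interval whose interior contains both projections of a closed disc. Let $H^*$ and $C_*$ be constants such that both factors of
\[
W(\alpha,x):=\big(H^*-H(\alpha)\big)\big(C(x)-C_*\big)
\]
are positive on the disc. If $(a,b)$ minimizes $W$ over the disc, then $H$ is differentiable at $a$ and $C$ is differentiable at $b$.
\end{lemma}
\begin{proof}
The function $W$ is Lipschitz. By Lemma~\ref{lem:Reg}(a), it has one-sided directional derivatives at $(a,b)$, and these are strictly negative in the directions $(1,0)$ and $(0,-1)$. Hence $(a,b)$ lies on the boundary circle. Let $\tau=(\tau_1,\tau_2)$ be a unit tangent there. The circle departs from its tangent only at second order, so the directional derivatives along $\tau$ and $-\tau$ are both nonnegative. In particular, $\tau_1\tau_2\ne0$. The sum of these two derivatives is
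\[
-|\tau_1|\big(C(b)-C_*\big)\big(H'_+(a)-H'_-(a)\big)+|\tau_2|\big(H^*-H(a)\big)\big(C'_+(b)-C'_-(b)\big)\ge0 .
\]
Both terms are nonpositive by Lemma~\ref{lem:Reg}(a), so both vanish.
\end{proof}

Let $\bB$ be the closed unit ball of $\ell^2$ with the weak topology, which is compact and metrizable. For $v\in\bB$ define
\[
\phi_v(t):=t+\frac1{10}\sum_{j\ge1}\frac{v_j}{j^2}\sin(j\pi t),\qquad t\in[0,1].
\]
By the Cauchy--Schwarz inequality, $|\phi_v'-1|\le\pi^2/(10\sqrt6)<1/2$. Thus $\phi_v\in\bH$. The series converges uniformly in $(v,t)$, so $v\mapsto\phi_v$ is continuous.

\begin{lemma}\label{lem:Sphere}
Let $\nu$ be a nonzero finite positive measure on $(0,1)$. The map $v\mapsto\int\phi_v\dif\nu$ has a unique minimizer and a unique maximizer on $\bB$. Either one determines $\nu$ up to a positive factor.
\end{lemma}
\begin{proof}
The vector $\hat\nu:=\big(j^{-2}\int\sin(j\pi t)\dif\nu\big)_{j\ge1}$ belongs to $\ell^2$ and has a positive first entry. The extremizers are $\mp\hat\nu/\|\hat\nu\|$. The vector $\hat\nu$ determines the Fourier coefficients of the odd $2$-periodic extension of $\nu$, and hence determines $\nu$.
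\end{proof}

\subsection{Proof of Proposition~\ref{prop:Local}}\label{pf:Local}
\begin{proof}
We first build staircases with a compact set of labels, then show that thin staircases have property (c), and finally discretize and smooth them.

\textbf{Step 1.} Let $\bD$ be the closed disc with center $(0,1/2)$ and radius $1/8$, and let $\Xi:=\bD\times\bB\times\bB$. For $\xi\in\Xi^\bZ$ write $\xi_i=(z_i,u_i,v_i)$ and $(a_i,b_i):=(i,i)+z_i$. For $0<\eta<1/8$, define the risers and treads
\[
\mathsf R_i:=[a_i-\eta,a_i+\eta]\times[b_{i-1}+\eta,b_i-\eta],\qquad
\mathsf T_i:=[a_i+\eta,a_{i+1}-\eta]\times[b_i-\eta,b_i+\eta].
\]
In the sequence $\dots,\mathsf R_i,\mathsf T_i,\mathsf R_{i+1},\dots$, the upper right corner of each rectangle is the lower left corner of the next. Let $\Gamma^\eta_\xi$ be the homeomorphism of $\bR$ whose graph is the rescaled graph of $\phi_{u_i}^{-1}$ in $\mathsf R_i$ and the rescaled graph of $\phi_{v_i}$ in $\mathsf T_i$.

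From the positions of the rectangles, $|\Gamma^\eta_\xi(t)-t|\le7/8$, and $\Gamma^\eta_\xi(t)$ depends only on the labels with $|i-t|\le5/4$. The translation identity in (b) holds. For fixed $\eta$, these maps are bi-Lipschitz uniformly in $\xi$. They depend continuously on $\xi$ in the compact metrizable space $\Xi^\bZ$, for locally uniform convergence.

\textbf{Step 2.} We claim that, for some $\eta$, the family $(\Gamma^\eta_\xi)_{\xi\in\Xi^\bZ}$ satisfies (c) with $\delta=0$. Otherwise there are $\eta_k\to0$ and sequences $\xi^k$, each $0$-stable for two $K$-regular pairs $(C_k,H_k)$ and $(\tilde C_k,\tilde H_k)$ that violate \eqref{eq:Ratio}. Normalize all these functions to vanish at $0$. By Lemma~\ref{lem:Reg}(b), we may assume that $\xi^k\to\xi$ and that the pairs converge uniformly to $K$-regular pairs $(C,H)$ and $(\tilde C,\tilde H)$. The limits also violate \eqref{eq:Ratio}. We fix $|i|\le2$ and vary the three components of the $i$th label in turn. Each argument applies to both pairs.

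\emph{Corners.} The maps $\Gamma^{\eta_k}_{\xi^k}$ converge almost everywhere to the step function $\Gamma^0_\xi$ equal to $b_j$ on $(a_j,a_{j+1})$. Hence $C_k\circ\Gamma^{\eta_k}_{\xi^k}\to C\circ\Gamma^0_\xi$ in $L^1[-4,4]$. Since $H_k'\le K$ and $H_k\to H$ uniformly, the integrals against $\mathrm{d}H_k$ converge. The same is true if $z_i^k$ is replaced by any fixed point of $\bD$. By stability, $(a_i,b_i)$ therefore minimizes $\int_{-4}^4C(\Gamma^0_\xi)\dif H$ over the disc $(i,i)+\bD$, with the other labels held fixed. As a function of the position $(\alpha,x)$ of this corner, the integral is a constant plus
\[
\big(H(a_{i+1})-H(\alpha)\big)\big(C(x)-C(b_{i-1})\big).
\]
By Lemma~\ref{lem:Corner}, $H$ and $\tilde H$ are differentiable at $a_i$, and $C$ and $\tilde C$ are differentiable at $b_i$.

\emph{Treads.} Replace $v_i^k$ by an arbitrary $v\in\bB$. This changes the graph only in $\mathsf T_i$, whose vertical side has length $2\eta_k$ and shrinks to $b_i$. By Lemma~\ref{lem:Reg}(c), $C_k'=C'(b_i)+o(1)$ uniformly almost everywhere on that side. Divide \eqref{eq:Stable} by $2\eta_k$ and let $k\to\infty$. We obtain
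\[
C'(b_i)\int_{a_i}^{a_{i+1}}(\phi_v-\phi_{v_i})\Big(\frac{\alpha-a_i}{a_{i+1}-a_i}\Big)\dif H(\alpha)\ge0,\qquad v\in\bB.
\]
So $v_i$ is the minimizer in Lemma~\ref{lem:Sphere} for the rescaled restrictions of both $\mathrm{d}H$ and $\mathrm{d}\tilde H$. These two measures are therefore proportional on $(a_i,a_{i+1})$.

\emph{Risers.} For increasing homeomorphisms $\Gamma$ between two fixed compact intervals $I$ and $J$, integration by parts shows that
\[
\int_IC(\Gamma)\dif H+\int_JH(\Gamma^{-1})\dif C
\]
does not depend on $\Gamma$. Apply this in $\mathsf R_i$ to $(C_k,H_k)$, and replace $u_i^k$ by $u\in\bB$. The horizontal side of $\mathsf R_i$ shrinks to $a_i$, so the preceding limit argument gives
\[
H'(a_i)\int_{b_{i-1}}^{b_i}(\phi_u-\phi_{u_i})\Big(\frac{x-b_{i-1}}{b_i-b_{i-1}}\Big)\dif C(x)\le0,\qquad u\in\bB.
\]
By Lemma~\ref{lem:Sphere}, $\mathrm{d}C$ and $\mathrm{d}\tilde C$ are proportional on $(b_{i-1},b_i)$.

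For $|i|\le1$, the constants of proportionality on the two sides of $a_i$ both equal $\tilde H'(a_i)/H'(a_i)$. Likewise, those on the two sides of $b_i$ both equal $\tilde C'(b_i)/C'(b_i)$. The intervals $[a_{-2},a_2]$ and $[b_{-2},b_2]$ contain $[-1,1]$. Hence $r(H)=r(\tilde H)$ and $r(C)=r(\tilde C)$, a contradiction.

\textbf{Step 3.} Fix $\eta$ as in Step 2. For $k\ge8$, let $\bA_k$ be a finite $1/k$-net of $\Xi$. For $\xi\in\bA_k^\bZ$, convolve $\Gamma^\eta_\xi$ with a fixed smooth probability density supported in $[-1/k,1/k]$. By Step 1, the resulting family satisfies (a) and (b).

Suppose that it fails (c) with $\delta=1/k$ for every $k$. Pass again to a subsequence along which the label sequences and the normalized pairs converge. Every label in $\Xi$ is a limit of labels in $\bA_k$, and the smoothed maps converge locally uniformly. Thus \eqref{eq:Stable} passes to the limit. We obtain $\xi\in\Xi^\bZ$ that is $0$-stable, in the family $\Gamma^\eta$, for two $K$-regular pairs that violate \eqref{eq:Ratio}. This contradicts Step 2.
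\end{proof}

\subsection{Proof of Theorem~\ref{thm:Main}}\label{pf:Main}
\begin{proof}
We transfer the problem to the real line by $\Lambda(t):=1/(1+e^{-t})$. An increasing homeomorphism $Q$ of $\bR$ represents the lottery $\Lambda\circ Q\circ\Lambda^{-1}\in\bH$. We write $C,H$ for $C\circ\Lambda,H\circ\Lambda$. Then $\mathrm{d}C$ and $\mathrm{d}H$ are probability measures on $\bR$, and $V_\theta(Q)=\int_\bR C(Q)\dif H$. By Lemma~\ref{lem:Reg}(d), each member of $\Theta_\omega$ is regular on every compact interval of $\bR$.

\textbf{Step 1: the question.} We define scales $h_n$ and families of maps $P_n$ recursively, starting from $P_0=\id$, $L_0=1$ and $h_1=1/2$. Given $L_{n-1}$ and $h_n$, apply Proposition~\ref{prop:Local} with
\begin{equation}\label{eq:Choice}
K=2nL_{n-1}^2,\qquad\eps=h_n^2 .
\end{equation}
This gives $\bA_n$, $\delta_n$ and maps $\Gamma^n_\xi$. For $\xi^n\in\bA_n^\bZ$, put
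\[
S_n(t):=h_n\Gamma^n_{\xi^n}(t/h_n),\qquad P_n:=P_{n-1}\circ S_n .
\]
By Proposition~\ref{prop:Local}(a), there is $L_n\ge1$ that bounds $P_n'$, $1/P_n'$ and $|P_n''|$ for all choices of $\xi^1,\dots,\xi^n$. Choose $h_{n+1}>0$ so that
\begin{equation}\label{eq:Scales}
h_{n+1}\le h_n/2,\qquad L_nh_{n+1}\le2^{-n-1},\qquad4nL_nh_{n+1}\le\delta_nh_n^2 .
\end{equation}

Since $\|S_n-\id\|_\infty=\|S_n^{-1}-\id\|_\infty\le h_n$, we have
\[
\|P_n-P_{n-1}\|_\infty\le L_{n-1}h_n\le2^{-n},\qquad\|P_n^{-1}-P_{n-1}^{-1}\|_\infty\le h_n\le2^{-n}.
\]
So $\|P_n-\id\|_\infty\le1$, and both $P_n$ and $P_n^{-1}$ converge uniformly. The limit $Q:=\lim_nP_n$ is an increasing homeomorphism of $\bR$. Let $G_\omega$ be the set of all these limits, as $(\xi^n)_{n\ge1}$ ranges over $\prod_n\bA_n^\bZ$. For each $n$ we can write
\begin{equation}\label{eq:Tail}
Q=P_n\circ T_n,\qquad T_n:=\lim_{m\to\infty}S_{n+1}\circ\dots\circ S_m,\qquad\|T_n-\id\|_\infty\le2h_{n+1},
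\end{equation}
where $T_n$ depends only on the labels of stages after $n$.

For fixed $t$, the value $P_n(t)$ depends on finitely many labels. Hence $Q(t)$ is a continuous function on the compact metrizable space $\prod_n\bA_n^\bZ$. In $\bH$, pointwise convergence implies uniform convergence. So $G_\omega$ is compact in $\bH$, and every risk aversion has an optimal option.

\textbf{Step 2: optimality implies stability.} Let $Q$ be optimal for both $(C,H)$ and $(\tilde C,\tilde H)$ in $\Theta_\omega$. Fix one array of labels that produces $Q$. Fix $M\ge2$, and choose $K_0$ such that both pairs are $K_0$-regular on $[-M-4,M+4]$. Let $n\ge K_0$ and write $h=h_n$. For integers $j$ with $|j|h\le M$, define on $[-5,5]$
\[
C^j(t):=h^{-1}C\big(P_{n-1}(h(j+t))\big),\qquad H^j(t):=h^{-1}H\big(h(j+t)\big),
\]
and define $\tilde C^j,\tilde H^j$ in the same way. By Lemma~\ref{lem:Reg}(d), and because $\omega(hu)\le\omega(u)$, these pairs are $2nL_{n-1}^2$-regular.

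Change one label $\xi^n_i$ with $|i-j|\le2$, and keep all other labels of all stages. Let $\bar P_n$ be the map that replaces $P_n$. By \eqref{eq:Tail}, the new option is $\bar P_n\circ T_n$. The function $D:=C\circ\bar P_n-C\circ P_n$ vanishes outside $[h(j-4),h(j+4)]$ and is $2K_0L_n$-Lipschitz on $\bR$. The optimality of $Q$, together with \eqref{eq:Tail} and \eqref{eq:Scales}, gives
\[
0\le\int_\bR D\circ T_n\dif H\le\int_\bR D\dif H+4K_0L_nh_{n+1}\le\int_\bR D\dif H+\delta_nh^2 .
\]
By the translation identity in Proposition~\ref{prop:Local}(b), $h^{-2}\int D\dif H$ is the integral in \eqref{eq:Stable} for the pair $(C^j,H^j)$ and the shifted sequence $(\xi^n_{i+j})_i$. That sequence is therefore $\delta_n$-stable for $(C^j,H^j)$. The same sequence is $\delta_n$-stable for $(\tilde C^j,\tilde H^j)$. By \eqref{eq:Choice},
\begin{equation}\label{eq:Adjacent}
|r(C^j)-r(\tilde C^j)|+|r(H^j)-r(\tilde H^j)|<h^2,\qquad|j|h\le M.
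\end{equation}

\textbf{Step 3: conclusion.} Let $I_j:=[jh,(j+1)h]$ and $q_j:=\tilde H[I_j]/H[I_j]$. By \eqref{eq:Adjacent}, $|\ln q_j-\ln q_{j-1}|<h^2$ for $|j|h\le M$. There are at most $3M/h$ such indices. So the ratios $q_j$, over cells that cover $[-M,M]$, agree within a factor $e^{3Mh}$. The same holds for the corresponding ratios over unions of these cells.

Approximate any two subintervals of $(-M,M)$ by unions of cells and let $n\to\infty$. It follows that $\tilde H[I]/H[I]$ takes the same value on all such intervals $I$. Since $M$ is arbitrary and both measures have mass one, $H=\tilde H$.

For the costs, repeat this argument with the cells $P_{n-1}(I_j)$. They cover $[-M+1,M-1]$ and have length at most $L_{n-1}h_n\le2^{-n}$. We conclude that $C=\tilde C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Finite}}\label{pf:Finite}
\begin{proof}
Let $\alpha^*$ be the largest value of $\alpha_H$ among the candidates. Choose $\eta\in(0,1)$ so small that two candidate costs with proportional increments on $(\eta,1)$ must be equal. This is possible because there are finitely many candidates. Let $U_0:=\{Q\in\bH:Q(\alpha^*)<\eta\}$.

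We use the following perturbation. If $Q\in\bH$ maps an interval $I$ onto $[y_0,y_1]$, add $t(Q-y_0)(y_1-Q)$ to $Q$ on $I$, where $|t|<1$. The result is in $\bH$. Its value is continuous in $t$, and is strictly increasing in $t$ if $H[I]>0$.

\textbf{Step 1.} Let $V,\tilde V$ be the value functions of two distinct candidates. We claim that every nonempty open $U\subset U_0$ contains $Q,\bar Q$ with
\begin{equation}\label{eq:Disagree}
V(Q)<V(\bar Q),\qquad\tilde V(Q)>\tilde V(\bar Q).
\end{equation}
Suppose not, and fix $Q_0\in U$. If $\alpha_H<\alpha_{\tilde H}$, lower $Q_0$ slightly on $[\alpha_H,\alpha_{\tilde H}]$ and raise it by much less on $[\alpha_{\tilde H},1]$. This produces \eqref{eq:Disagree}. By symmetry, $\alpha_H=\alpha_{\tilde H}=:\alpha_0$.

If $V(Q)=V(\bar Q)$ and $\tilde V(Q)>\tilde V(\bar Q)$, raising $\bar Q$ slightly again produces \eqref{eq:Disagree}. Hence, on $U$,
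\[
\tilde V-\tilde V(Q_0)=\psi\big(V-V(Q_0)\big)
\]
for some nondecreasing $\psi$. Perturbations of $Q_0$ on two disjoint subintervals of $(\alpha_0,1)$ have additive effects on each value function. So $\psi(x+y)=\psi(x)+\psi(y)$ for all small $x,y$, and $\psi$ is linear near $0$. Its slope $\beta$ is positive, since both values increase strictly under these perturbations. Thus $\tilde V-\beta V$ is constant near $Q_0$.

Let $I=[a_0,a_1]\subset(\alpha_0,1)$ be short, and write $Q_0(I)=[y_0,y_1]$. Every member of $\bH$ that agrees with $Q_0$ off $I$ is close to $Q_0$. By bounded convergence, $\tilde V-\beta V$ keeps its value when $Q_0$ is replaced on $I$ by any nondecreasing step function with values in $[y_0,y_1]$. Compare the constant $y_0$ with the function that jumps from $y_0$ to $x$ at $\alpha$. This gives
\[
\big(\tilde H(a_1)-\tilde H(\alpha)\big)\big(\tilde C(x)-\tilde C(y_0)\big)=\beta\big(H(a_1)-H(\alpha)\big)\big(C(x)-C(y_0)\big)
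\]
for all $\alpha\in I$ and $x\in Q_0(I)$. So the weightings have proportional increments on $I$, and the costs have proportional increments on $Q_0(I)$. Overlapping intervals extend this to $(\alpha_0,1)$ and to $(Q_0(\alpha_0),1)\supset(\eta,1)$. Hence $H=\tilde H$ and $C=\tilde C$, a contradiction.

\textbf{Step 2.} We show, by induction on the size of a subset of the candidates, that every nonempty open $U\subset U_0$ contains one lottery for each member of the subset, with each member strictly preferring his own. This is trivial for one candidate.

For a larger subset, choose $Q,\bar Q\in U$ satisfying \eqref{eq:Disagree} for two of its members. After raising $\bar Q$ slightly, no member is indifferent between them. The subset splits into those who prefer $Q$ and those who prefer $\bar Q$, and both groups are nonempty. Choose neighborhoods $U_1,U_2\subset U$ of $Q,\bar Q$ so small that each group strictly prefers every lottery in its own neighborhood to every lottery in the other. Apply the induction hypothesis in $U_1$ and in $U_2$.

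Finally, round all losses to a sufficiently fine grid. This preserves the finitely many strict inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Limits}}\label{pf:Limits}
\begin{proof}
\textbf{(a)} If the loss avoids an open interval, add a small smooth nonnegative bump to $C$ on that interval. If the loss has an atom, then $F_Q$ omits an open interval of values, and we subtract such a bump from $H$ there. In both cases the value of $Q$ is unchanged, and Lemma~\ref{lem:Confound}(a) applies.

Otherwise $Q\in\bH$. For a continuous, nondecreasing, nonconstant function $a$, define $\tilde\theta\ne\theta$ by
\begin{equation}\label{eq:Tilt}
\tilde C'(x)\propto C'(x)e^{a(x)},\qquad\tilde H'(\alpha)\propto H'(\alpha)e^{-a(Q(\alpha))}.
\end{equation}
The function $\rho(\alpha,x)=e^{a(x)-a(Q(\alpha))}$ is at most $1$ on $E_Q$ and at least $1$ elsewhere. By Lemma~\ref{lem:Confound}(b), $Q$ is optimal for $\tilde\theta$. Take $a(x)=tx$ with $t>0$ small.

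\textbf{(b)} The bumps used in (a) show that $Q\in\bH$. Put $b(\alpha):=\int_0^\alpha\min\{1,Q'(t)\}\dif t$. For every interval $I$, we have $b[I]\le\min\{|I|,Q[I]\}$. So both $b$ and $a:=b\circ Q^{-1}$ are $1$-Lipschitz. If $b$ were nonconstant, \eqref{eq:Tilt} would give a second risk aversion with positive Lipschitz derivatives for which $Q$ is optimal. Hence $Q'=0$ almost everywhere. The image under $Q$ of the set $\{Q'=0\}$ is Lebesgue null, and it carries the law of the loss.

\textbf{(c)} Let $\sigma$ be a nondecreasing version of $H'$ on $[0,1]$. Define $\tilde C'(x)\propto C'(x)\sigma(F_Q(x))$, which is nondecreasing, and let $\tilde H=\id$. On $E_Q$ we have $F_Q(x)\le\alpha$, and elsewhere $F_Q(x)\ge\alpha$. Apply Lemma~\ref{lem:Confound}(b) with $\rho(\alpha,x)=\sigma(F_Q(x))/\sigma(\alpha)$.

\textbf{(d)} Let $x_0$ be the right limit of $Q$ at $1-\kappa$. If $x_0>0$, add a small bump to the cost on $(0,x_0)$ and apply Lemma~\ref{lem:Confound}(a). If $x_0=0$, then every $\bar Q\in G$ satisfies
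\[
\int_0^1\bar Q\ge\int_{1-\kappa}^1\bar Q\ge\int_{1-\kappa}^1Q=\int_0^1Q,
\]
so $Q$ is optimal for $(\id,\id)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:Quadratic}}\label{pf:Quadratic}
\begin{proof}
The members of $\cD$ lie between $e^{-\lambda}$ and $e^\lambda$ and are uniformly $s$-H\"older. Extend functions on $[0,1]$ evenly and $2$-periodically. Let $\mathsf n_\tau$ be the centered Gaussian density with standard deviation $\tau$, let $\gamma:=1-s/2$, and define
\[
\cK f:=\sum_{k\ge0}2^{-k\gamma}\,f*\mathsf n_{2^{-k}} .
\]
For $f\in\cD$, we have $\|(f*\mathsf n_\tau)'\|_\infty\lesssim\tau^{s-1}$, because $\mathsf n_\tau'$ has integral zero. Hence $\cK f$ is bounded and Lipschitz, uniformly over $\cD$.

The operator $\cK$ is diagonal in the basis $(\cos j\pi t)_{j\ge0}$ of $L^2[0,1]$, with eigenvalues $\sum_k2^{-k\gamma}\exp(-\pi^2j^24^{-k}/2)$. These are bounded. Keeping one term with $2^k\asymp1+j$ shows that they are $\gtrsim(1+j)^{-\gamma}$. Define
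\[
\|f\|_*^2:=\langle f,\cK f\rangle,\qquad\varphi_f(t):=\frac14+\frac t2+c_*\big(\|f\|_*^2-2\cK f(t)\big).
\]
For a small enough $c_*>0$, every $\varphi_f$ is nondecreasing with values in $[0,1]$. Since $\int g=1$, expanding the square gives \eqref{eq:Quad1}.

The bound on $\|\varphi_f-\varphi_g\|_2$ follows from $\big|\|f\|_*^2-\|g\|_*^2\big|\lesssim\|f-g\|_*$ and $\|\cK(f-g)\|_2\lesssim\|f-g\|_*$. Finally, let $c_j$ be the cosine coefficients of $f-g$, so that $c_0=0$. Since $\gamma<1$,
\[
\sup_x\Big|\int_0^x(f-g)\dif t\Big|\lesssim\sum_{j\ge1}\frac{|c_j|}j\le\Big(\sum_{j\ge1}j^{\gamma-2}\Big)^{1/2}\Big(\sum_{j\ge1}j^{-\gamma}c_j^2\Big)^{1/2}\lesssim\|f-g\|_* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Rate}}\label{pf:Rate}
\begin{proof}[Proof of the upper bound]
Assume $\eta\le1/2$. For $\theta\in\Theta_{s,\lambda}$, the densities
\[
f_\theta(t):=\frac{(1-\eta)H'((1-\eta)t)}{H(1-\eta)},\qquad g_\theta(t):=\frac{(1-\eta)C'(1-(1-\eta)t)}{1-C(\eta)}
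\]
belong to $\cD$. Split $E_{Q_{f,g}}$ into the part with $\alpha<1-\eta$, the rectangle $[1-\eta,1]\times[0,\eta]$, and the part with $x>\eta$. By \eqref{eq:V},
\[
V_\theta(Q_{f,g})=\int_0^1\Psi_1(\varphi_f)f_\theta\dif t+\big(1-H(1-\eta)\big)C(\eta)+\int_0^1\Psi_2(\varphi_g)g_\theta\dif t,
\]
where $\Psi_1(y):=H(1-\eta)C(\eta y)$ and $\Psi_2(y):=(1-C(\eta))(1-H(1-\eta y))$. A $\delta$-optimal pair $(f,g)$ is therefore $\delta$-optimal for each of the two integrals separately.

On $[0,1]$, we have $\Psi_i'=\beta_i(1+O(\eta^s))$, where $\beta_i:=\Psi_i'(0)\asymp\eta$. Put $e:=\|f-f_\theta\|_*$. By Lemma~\ref{lem:Quadratic},
\[
\int_0^1\big(\Psi_1(\varphi_f)-\Psi_1(\varphi_{f_\theta})\big)f_\theta\dif t=\beta_1\big(c_*e^2+O(\eta^se)\big).
\]
Some point of the net has $e\le\eta^s$. Comparing the chosen $f$ with that point gives
\[
e^2\lesssim\eta^se+\eta^{2s}+\delta/\eta .
\]
Since $\delta/\eta=\eta^{2s}$, we get $e\lesssim\eta^s$. In the same way, $\|g-g_\theta\|_*\lesssim\eta^s$. Moreover,
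\[
\int_0^\alpha f_\theta=H(\alpha)+O(\eta),\qquad\int_{1-x}^1g_\theta=C(x)+O(\eta).
\]
By \eqref{eq:Quad2}, the estimates have error $O(\eta^s)=O(\delta^{s/(2s+1)})$.

Rounding all losses down to multiples of $\delta$ changes each value by $O(\delta)$. A $\delta$-optimal rounded option thus comes from an $O(\delta)$-optimal pair $(f,g)$, and the same bound holds on a finite state space.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix a question $G$ and an integer $N\ge24$. Put
\[
\eps:=1/N,\qquad\ell:=\eps^{1/s},\qquad\tau:=\ell\eps^2=\ell^{1+2s}.
\]
We will find two members of $\Theta_{s,\lambda}$ at distance $\gtrsim\eps$ with a common $O(\tau)$-optimal option. Every estimator errs by $\gtrsim\eps$ on one of them. Taking $N$ to be a sufficiently large constant multiple of $\delta^{-s/(2s+1)}$, rounded up, then proves the bound.

Let $C_0$ and $H$ have densities proportional to $e^{\lambda t/2}$. Fix a smooth nonzero function $\chi\ge0$ supported in $(1/3,2/3)$, so small that the derivative of $\ln(C_0'+t\chi')$ stays in $[\lambda/4,3\lambda/4]$ for all $t\in[0,1]$. For $j=0,\dots,N$, let
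\[
\theta_j:=(C_0+j\eps\chi,\,H)\in\Theta_{s,\lambda},
\]
and let $Q_j\in G$ be $\tau$-optimal for $\theta_j$. Let $p_j$ be the probability that the loss under $Q_j$ lies in $(1/3,2/3)$. If all these probabilities are small, the cost is weakly incentivized. If one is large, the cost can be confounded with the weighting.

\textbf{Case 1: $p_j<\ell$ for all $j$.} The numbers $y_j:=\int\chi(Q_j)\dif H$ satisfy $0\le y_j\lesssim\ell$. Hence $y_j-y_{j+1}\le y_0/N\lesssim\ell\eps$ for some $j<N$. Then
\[
V_{\theta_{j+1}}(Q_j)-V_{\theta_{j+1}}(Q_{j+1})=V_{\theta_j}(Q_j)-V_{\theta_j}(Q_{j+1})+\eps(y_j-y_{j+1})\lesssim\tau .
\]
So $Q_j$ is $O(\tau)$-optimal for both $\theta_j$ and $\theta_{j+1}$, which are at distance $\eps\|\chi\|_\infty$.

\textbf{Case 2: $p_j\ge\ell$ for some $j$.} Write $Q=Q_j$ and $(C,H)=\theta_j$. Complete the graph of $Q$ by vertical segments to a monotone curve from $(0,0)$ to $(1,1)$. Parametrize this curve as $(\alpha(u),x(u))$, where $u=\alpha+x\in[0,2]$. Let $[u_0,u_1]$ be the set where $x(u)\in[1/3,2/3]$. Over this interval, each coordinate increases by at least $\ell$.

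For $u\in[u_0,u_1]$, let $B(u)$ be the rectangle whose opposite corners are the points of the curve at $u$ and $u+2\ell$. Its width and height sum to $2\ell$ and vary continuously with $u$. Its $x$-range lies in $[1/3,3/4]$. If some $B(u)$ is a square, select that rectangle alone. Otherwise the same side is the shorter one for all $u$, and we select the rectangles $B(u_0+2k\ell)$ with $k\ge0$ and $u_0+2k\ell\le u_1$.

In either case, the selected rectangles $I_k\times J_k$ follow one another along the curve, and their shorter sides sum to at least $\ell$. Choose weights
\[
0\le w_k\le\min\{|I_k|,|J_k|\},\qquad\sum_kw_k=\ell,
\]
and discard the rectangles with $w_k=0$. For an interval $I$, let $\pi_I$ be the distribution function of the uniform law on $I$. Define
\[
a(x):=\sum_kw_k\pi_{J_k}(x),\qquad b(\alpha):=\sum_kw_k\pi_{I_k}(\alpha),\qquad\beta:=\frac\lambda4\,\ell^{s-1}.
\]
The functions $a$ and $b$ are $1$-Lipschitz with range $[0,\ell]$. So $\beta a$ and $\beta b$ are $s$-H\"older with constant $\lambda/4$. It follows that
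\[
\tilde C'\propto C'e^{\beta a},\qquad\tilde H'\propto H'e^{-\beta b}
\]
define a member $\tilde\theta$ of $\Theta_{s,\lambda}$.

A point below the curve and outside $I_k\times J_k$ has $\alpha\ge\max I_k$ or $x\le\min J_k$. At such a point, $\pi_{J_k}(x)-\pi_{I_k}(\alpha)\le0$. Above the curve and outside the rectangle, the reverse inequality holds. Apply Lemma~\ref{lem:Confound}(b) with $\rho=e^{\beta(a(x)-b(\alpha))}$. Since $\beta\ell\le\lambda/4$, we have $Z\asymp1$. The two integrands vanish almost everywhere outside the rectangles, and are $O(\beta w_k)$ in the $k$th one. Each rectangle has measure $O(\ell^2)$. Therefore
\[
\Phi(Q,G,\tilde\theta)\lesssim\tau+\beta\ell^3\lesssim\tau+\ell^{2+s}\lesssim\tau,
\]
where the last step uses $s\le1$.

On the other hand, $a=0$ on $[0,1/3]$ and $\beta a=\lambda\eps/4$ on $[3/4,1]$. Hence
\[
\tilde C(1/3)=\frac{C(1/3)}{\int e^{\beta a}\dif C}\le\frac{C(1/3)}{1+\frac\lambda4\eps\,(1-C(3/4))},
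\]
so $d(\theta_j,\tilde\theta)\gtrsim\eps$.

Finally, when $s=1$ we have $\beta=\lambda/4$. Every density used above is then increasing, so all the costs and weightings are convex.
\end{proof}

\end{document}
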